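# Nesting and the Limits of Approximation in Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the first-order probabilistic language of Staton et al., as extended by Sharma and Roy with a construct, **stat**, that draws from the stationary distribution of a Markov chain. For discrete types and computable primitives, we determine exactly what nested uses of **stat** and of the normalization construct **norm** can express. Error-free terms of nesting depth $d$ denote precisely the kernels computable from the $d$-th Turing jump. Without **stat**, they denote precisely those among these kernels whose support is computably enumerable.

Consequently, $d$ successive limits are necessary and sufficient to implement depth $d$, and no compiler is asymptotically correct for all programs of depth two. This remains true if every chain is reversible and uniformly ergodic, if every chain is exactly stationary after finitely many steps, or if the program uses only **norm**, with weights that have all exponential moments. In contrast, computable tail bounds on unique stationary distributions give exact samplers at every depth, with no bound on mixing. For Boolean programs with nested **norm**, depth $d$ corresponds to the $d$-th level of the polynomial hierarchy.

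## 1 Introduction

A probabilistic programming language lets its user describe a distribution, typically a Bayesian posterior, and leaves the sampling to the implementation. Exact sampling is rarely feasible and useful error bounds are rarely known. The guarantee that implementations do offer is *asymptotic correctness*: as the computational budget grows, the law of the output converges to the denotation of the program. For programs with a single inference step, this has been proved for several Markov chain Monte Carlo (MCMC) implementations [8, 14, 20].

Inference steps can also be nested. This happens when an agent reasons about another agent's inference, or when a transition kernel calls an inner sampler. Sharma and Roy [21] gave a language for studying the resulting errors. They add **stat** to the language of Staton et al. [23] and compile it by running each chain for finitely many steps. Their error bound requires uniform ergodicity, with constants common to all environments in which a chain is called. They ask whether uniform ergodicity can be relaxed, and they identify nesting as the obstacle.

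Finite unrolling is only one compiler. Another might adapt its run lengths, monitor convergence, or first rewrite the program into one without nesting. The underlying question is whether *any* compiler is asymptotically correct on all programs whose chains are ergodic. We show that none is, and we measure exactly how far such programs lie beyond the reach of convergent algorithms.

The mechanism is as follows. A chain that remembers its last $m$ random draws is exactly stationary after $m$ steps. If $m$ is large, a very rare draw can still be present in most of its stationary states. A stationary distribution can therefore reveal whether a rare event exists at all, which is an existential question. An outer chain can put infinitely many such questions to an inner one, so each level of nesting supplies a quantifier.

### 1.1 Contributions

In Section 5, we prove an analogue of Post's theorem for probabilistic programs. Nesting depth $d$, computability from $d$ Turing jumps, and implementability by $d$ successive limits all describe the same kernels (Theorem 5.1). We give an equally exact description for **norm** alone, and show that its whole hierarchy is attained under each of three strong regularity conditions (Theorem 5.2). We also settle the converse of the eliminability question of [21]: **stat** can be eliminated in favour of **norm**, but only by making use of normalization errors (Theorem 5.8).

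In Section 6, we deduce that one term of depth two defeats every compiler, with asymptotic error arbitrarily close to one (Theorem 6.1). The obstruction also applies to black-box compilers of unlimited computing power. We then identify information that restores exact sampling (Theorem 6.3). Finally, we show that on finite types the **norm** hierarchy reappears as the polynomial hierarchy (Theorem 6.4).

Our characterizations concern discrete types. The impossibility results apply to every language that contains this fragment.

## 2 Related Work

The construct **stat** of Sharma and Roy [21] follows a fixpoint operator of Atkinson et al. [5]. Theorem 6.1 shows that the common ergodicity constants in their error bound cannot be replaced by constants that merely exist in each environment, whatever compiler is used.

Rainforth et al. [19] and Syed and Wang [24] give convergence rates for nested Monte Carlo under moment and smoothness hypotheses. Rainforth [18] applies this theory to nested queries and recommends sending the budget at every level to infinity. He expects the same to work when inner queries use MCMC, and leaves the proof open. Our results show that no budget policy works for all well-defined programs. Zhang and Amin [27] give semantics and reasoning principles for nested queries with recursion.

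Ackerman, Freer, and Roy [1, 2] show that conditioning is not computable and relate disintegration to the limit operator. Negative results for a single chain or dynamical system are due to Asmussen et al. [4], Gamarnik [12], Galatolo et al. [11], and V'yugin [26]. Encoding a halting computation in a rare event is a standard device in this literature, and we use it too. An encoding of the halting problem, however, is compatible with asymptotic correctness, since that problem is computable in the limit. Here we rule out convergent algorithms and characterize the denotations at every depth. One of our positive criteria uses the compactness argument of [11].

Kaminski et al. [15] place analysis problems for probabilistic programs in the arithmetical hierarchy. Those programs can themselves be executed, whereas our question is whether execution is possible. Counting successive limits is the idea of the solvability complexity index [7]. Bradfield [9] used arithmetic to show that another hierarchy of fixpoints, that of the modal $\mu$-calculus, is strict. Our Boolean results iterate a construction of Han et al. [13].

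## 3 Computability-theoretic preliminaries

We assume familiarity with oracle computation and the arithmetical hierarchy [22]. We write $B'$ for the Turing jump of $B$, write $\emptyset^{(d)}$ for the $d$-th jump of the empty set, and abbreviate "computably enumerable" to c.e. Finite sets and finitely supported rational vectors are coded as natural numbers. Intervals used as sets of states are intervals of integers.

A *kernel* $\kappa$ assigns to each input $x$ a probability distribution $\kappa(x)$ on a countable set, with entries $\kappa(x,y)$. Its *support* is $\{(x,y):\kappa(x,y)>0\}$. It is *$B$-computable* if its entries can be computed to any precision with oracle $B$, uniformly in $x$ and $y$. Equivalently, it is the output law of an almost surely halting randomized machine with oracle $B$. We identify a function with its deterministic kernel, and we set $\mathrm{Geo}(k)=2^{-k-1}$ for $k\ge0$.

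We use three standard facts.

- **(F1)** *The limit lemma.* If $f:\mathbb N\to\mathbb N$ is $B'$-computable, there are $B$-computable *guesses* $f^s(x)$ that equal $f(x)$ for all large $s$. We call $s\ge1$ a *change* if $f^s(x)\ne f^{s-1}(x)$. If there is no change, the *last change* is taken to be $0$.
- **(F2)** If the uniformly $B$-computable reals $a(x,n)$ converge in $n$, their limits are uniformly $B'$-computable. Indeed, $B'$ can find $N$ such that $|a(x,n)-a(x,m)|\le2^{-k}$ for all $n,m\ge N$.
- **(F3)** A kernel whose entries are $B$-lower semicomputable is $B$-computable, because $\kappa(x,y)=1-\sum_{y'\ne y}\kappa(x,y')$. In particular, $B$-computable kernels are closed under composition.

### 3.1 Markov chain theory

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation distance. All limits of distributions are taken in this metric.

A transition kernel $K$ is *uniformly ergodic* with stationary distribution $\pi$ if $\sup_z\|K^n(z)-\pi\|\le C\rho^n$ for some $C<\infty$ and $\rho<1$. It is *reversible* if $\pi(z)K(z,z')=\pi(z')K(z',z)$. We use Doeblin's bound: if $\pi$ is invariant and $K(z)\ge\delta\pi$ for every $z$, then $\|K^n(z)-\pi\|\le(1-\delta)^n$.

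## 4 Language Syntax and Semantics

The language of [21] has a constant for every measurable function, so each kernel is already the denotation of a single **sample** term. To ask what can be implemented, we restrict the primitives to computable ones.

### 4.1 Types and terms

Types are built from $\mathbf 1$ and $\mathbb N=\sum_{i\in\mathbb N}\mathbf 1$ by finite products and sums. Each type is identified with $\mathbb N$ or a nonempty initial segment of it. Deterministic terms $a$ denote total computable functions of the environment $\gamma$. The purely probabilistic terms $t$ and the probabilistic terms $v$ are

$$
\begin{aligned}
t::={}&\mathbf{sample}(\kappa(a))\mid\mathbf{return}(a)\mid\mathbf{let}\ x=t_0\ \mathbf{in}\ t_1\mid\mathbf{case}\ a\ \mathbf{of}\ \{(i,x)\Rightarrow t_i\}\\
&\mid\mathbf{stat}(t_0,\lambda z.t_1)\mid\mathbf{norm}(v),\\
v::={}&t\mid\mathbf{let}\ x=v_0\ \mathbf{in}\ v_1\mid\mathbf{case}\ a\ \mathbf{of}\ \{(i,x)\Rightarrow v_i\}\mid\mathbf{score}(w(a)).
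\end{aligned}
$$

Here $\kappa$ is a computable kernel and $w$ is a computable nonnegative real function. Terms are finite unless stated otherwise. "Term" on its own means a purely probabilistic term, and a *program* is a closed term.

The denotation $[\![v]\!](\gamma)$ is a measure, and $[\![t]\!]$ is a kernel. The constructs **sample**, **return**, and **case** have their usual meanings. The term $\mathbf{score}(w(a))$ puts mass $w(a)$ on the unit value, and

$$
[\![\mathbf{let}\ x=v_0\ \mathbf{in}\ v_1]\!](\gamma,y)=\sum_x[\![v_0]\!](\gamma,x)\,[\![v_1]\!]((\gamma,x),y).
$$

### 4.2 Inference terms

The two *inference* constructs return either a value or an error.

- $\mathbf{norm}(v)$ denotes $[\![v]\!](\gamma)/Z$ if the total mass $Z$ of $[\![v]\!](\gamma)$ lies in $(0,\infty)$. Otherwise it returns the error.
- For $\mathbf{stat}(t_0,\lambda z.t_1)$, put $K_\gamma(z)=[\![t_1]\!](\gamma,z)$. If $K_\gamma^n(z)$ converges to the same distribution $\pi_\gamma$ for every $z$ in the support of $[\![t_0]\!](\gamma)$, the term denotes $\pi_\gamma$. Otherwise it returns the error.

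The *depth* of a term is the largest number of inference constructs on a branch of its syntax tree. Sequential composition therefore does not increase depth. A term is *total* if no inference subterm returns the error in any environment. For total terms we suppress the deterministic step that removes the error tag.

A **norm** term is *simple* if it has the form

$$
\mathbf{norm}\big(\mathbf{let}\ z=t\ \mathbf{in}\ \mathbf{let}\ \_=\mathbf{score}(w(a))\ \mathbf{in}\ \mathbf{return}(b)\big).
$$

Its *weight* is the random variable $w(a)$ when $z$ is drawn from $t$.

### 4.3 Three classes of well-behaved terms

The following are classes of total terms. Each condition is imposed on every inference subterm in every environment. The constants may depend on the environment.

- **Exact mixing, $\mathcal E$.** There is no **norm**. Each chain has strictly positive transition probabilities, and there is a finite $m$ with $K^m(z)=\pi$ for all $z$.
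- **Reversible, $\mathcal R$.** There is no **norm**. Each chain has strictly positive transition probabilities, is reversible, and is uniformly ergodic with $C=1$.
- **Light weights, $\mathcal N$.** There is no **stat**. Each **norm** is simple, and its weight $W$ satisfies $\mathbb E e^{\theta W}<\infty$ for every $\theta$.

A chain in class $\mathcal E$ is uniformly ergodic at every rate $\rho\in(0,1)$. For a class $\mathcal C$, we write $\mathcal C_d$ for the set of kernels denoted by its terms of depth at most $d$. Each $\mathcal C_d$ contains the computable kernels and is closed under sequential composition.

## 5 Expressibility of nested stationary and normalization terms

An *implementation of height $h$* of a kernel $\kappa$ is a computable kernel $S$, with $h$ additional integer inputs, such that for every $x$

$$
\kappa(x)=\lim_{n_1\to\infty}\cdots\lim_{n_h\to\infty}S(x,n_1,\dots,n_h),
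$$

where all the limits exist. Height zero is exact sampling. Height one is asymptotically correct sampling with budget $n_1$.

**Theorem 5.1 (Depth, jumps, and limits).** *For a kernel $\kappa$ and $d\ge0$, the following are equivalent.*

1. *$\kappa$ is denoted by a total term of depth at most $d$.*
2. *$\kappa$ is denoted by such a term without* **norm**, *in which every chain is uniformly ergodic in every environment.*
3. *$\kappa$ is $\emptyset^{(d)}$-computable.*
4. *$\kappa$ has an implementation of height $d$.*

For $d=1$, this says that unnested MCMC programs express exactly what asymptotically correct algorithms of any kind can sample.

**Theorem 5.2 (Normalization and well-behaved terms).** *A kernel is denoted by a total term of depth at most $d$ without* **stat** *if and only if it is $\emptyset^{(d)}$-computable and has c.e. support. Every such kernel belongs to each of $\mathcal E_d$, $\mathcal R_d$, and $\mathcal N_d$.*

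Both theorems use the next two lemmas, which are proved in Appendix A.

**Lemma 5.3.** *A total term of depth at most $d$ denotes a $\emptyset^{(d)}$-computable kernel. If the term has no* **stat**, *the support of this kernel is c.e.*

**Lemma 5.4.** *Let $\kappa$ be $D$-computable. There are finitely supported rational distributions $\nu_{x,k}$, whose codes are $D$-computable from $(x,k)$, such that*

$$
\kappa(x)=\sum_{k\ge0}2^{-k-1}\nu_{x,k}.
$$

*If $\kappa(x)$ has support $[0,n(x)]$ for a computable function $n$, each $\nu_{x,k}$ can be given that same support.*

### 5.1 Stationary terms compute limits

*Proof of Theorem 5.1.* Clearly (2) implies (1). Lemma 5.3 shows that (1) implies (3), and $d$ applications of (F2) show that (4) implies (3).

We derive (2) and (4) from (3) by induction on $d$. For $d=0$, the kernel is a primitive and is its own implementation. Let $d\ge1$ and $B=\emptyset^{(d-1)}$.

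For (4), apply Lemma 5.4 with $D=B'$ and take guesses $\nu^s_{x,k}$, replacing invalid codes by a fixed distribution. The kernel $(x,s)\mapsto\sum_k2^{-k-1}\nu^s_{x,k}$ is $B$-computable, so it has an implementation of height $d-1$. It converges to $\kappa(x)$ as $s\to\infty$ by dominated convergence.

For (2), it suffices to denote every $B'$-computable function $f$. We can then draw $k$ from $\mathrm{Geo}$, obtain the code of $\nu_{x,k}$, and sample from it.

Let $L_x(s)$ be the last change of the guesses for $f(x)$ up to stage $s$, or $0$ if there is none. Let $K_x(j)$ be the law of $L_x(\max(j,G))$ with $G\sim\mathrm{Geo}$. This kernel is $B$-computable.

If $s^*$ is the last change overall, then $s^*$ is absorbing, and every state moves to $s^*$ with probability at least $2^{-s^*}$. Thus $K_x$ is uniformly ergodic with stationary distribution $\delta_{s^*}$. By induction, $K$ and $(x,j)\mapsto f^j(x)$ are denoted by terms $t_K$ and $t_f$ of the required kind and of depth at most $d-1$. The term

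$$
\mathbf{let}\ j=\mathbf{stat}(\mathbf{return}(0),\lambda j.t_K)\ \mathbf{in}\ t_f
$$

denotes $f$. ∎

### 5.2 Well-behaved terms attain the whole hierarchy

The preceding proof uses an absorbing state to erase wrong guesses. Normalization cannot erase an outcome, and neither can a chain with positive transitions. To prove Theorem 5.2, we instead make early guesses unlikely and then compensate for them exactly.

**Definition 5.5 (Clock).** A *request sequence* is a sequence $r=(r_0,r_1,\dots)$ of natural numbers with finitely many nonzero entries. A *clock* assigns to each request sequence a distribution $c_r$ on $\mathbb N$ such that:

1. $c_r$ has full support;
2. $c_r$ is computable from any initial segment of $r$ that contains all its nonzero entries;
3. $c_r([0,s))\le2^{-r_s}$ for every $s$.

A request at stage $s$ thus pushes most of the mass to stage $s$ or later. A machine that reads $r$ entry by entry cannot tell when it has seen the last request.

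The "only if" part of Theorem 5.2 is Lemma 5.3. For the rest, fix $\mathcal C\in\{\mathcal E,\mathcal R,\mathcal N\}$ and argue by induction on $d$. The case $d=0$ is immediate. Let $d\ge1$ and $B=\emptyset^{(d-1)}$. The induction hypothesis is the following.

**Assumption 1.** Every $B$-computable kernel with c.e. support belongs to $\mathcal C_{d-1}$.

**Lemma 5.6.** *Under Assumption 1, there is a clock $c$ with the following property. If each $r_x$ is a request sequence and $(x,s)\mapsto r_{x,s}$ is $B$-computable, then $x\mapsto c_{r_x}$ belongs to $\mathcal C_d$.*

**Lemma 5.7.** *Under Assumption 1, every $B'$-computable kernel with c.e. support belongs to $\mathcal C_d$.*

Lemma 5.7 completes the induction, and with it the proof of Theorem 5.2.

#### 5.2.1 Constructing clocks

*Proof of Lemma 5.6.* We suppress the input $x$. All constructions are uniform in it.

*Case 1: $\mathcal C=\mathcal N$.* Put $a_s=1$ if $r_s=0$, and otherwise

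$$
a_s=2^{r_s+s+1}\max(1,a_0,\dots,a_{s-1}).
$$

The sequence $(a_s)$ is bounded. Let $Z=\sum_j2^{-j-1}a_j$ and $c_r(j)=2^{-j-1}a_j/Z$. If $r_s>0$, then

$$
c_r([0,s))\le\frac{\max(1,a_0,\dots,a_{s-1})}{2^{-s-1}a_s}=2^{-r_s}.
$$

The other two properties of a clock are clear.

Draw $J\sim\mathrm{Geo}$ and then $W\sim\mathrm{Poisson}(a_J)$. The law of $(J,W)$ is $B$-computable and has full support, so it belongs to $\mathcal N_{d-1}$. The simple **norm** term that draws $(J,W)$, scores $W$, and returns $J$ denotes $c_r$. Its weight has all exponential moments because $(a_j)$ is bounded.

*Case 2: $\mathcal C=\mathcal R$.* Use the same clock. Let $K$ be the independence Metropolis–Hastings kernel that proposes $j'\sim\mathrm{Geo}$ from state $j$ and accepts with probability $\min(1,a_{j'}/a_j)$. It is $B$-computable and strictly positive, so it belongs to $\mathcal R_{d-1}$. It is reversible with respect to $c_r$. As in [17],

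$$
K(j,j')\ge\frac{2^{-j'-1}a_{j'}}{\max_i a_i}=\frac{Z}{\max_i a_i}\,c_r(j').
$$

Doeblin's bound gives uniform ergodicity with $C=1$. One application of **stat** to $K$ denotes $c_r$.

*Case 3: $\mathcal C=\mathcal E$.* We use a family of noisy shift registers. Register $s$ has length $m_s=2^{s+2}r_s$. A state is a finite set $S\subseteq\mathbb N^2$. In one step, each site $(s,i)$ is included in the next state independently, with probability

$$
p_S(s,i)=
\begin{cases}
1-2^{-i-1}&\text{if }1\le i\le m_s\text{ and }(s,i-1)\in S,\\
2^{-s-i-1}&\text{otherwise.}
\end{cases}
$$

These numbers lie in $(0,1)$ and their sum is at most $|S|+2$. Hence the next state is almost surely finite, and

$$
K(S,S')=\prod_{u\in S'}p_S(u)\prod_{u\notin S'}(1-p_S(u))>0.
$$

The first clause of $p_S$ applies only at successors of sites in $S$, so the product converges at a computable rate. Thus $K$ is $B$-computable with full support, and it belongs to $\mathcal E_{d-1}$.

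Realize the chain with independent uniform variables, putting $(s,i)\in S_n$ exactly when $U_n(s,i)<p_{S_{n-1}}(s,i)$. This event depends on $S_{n-1}$ only through the site $(s,i-1)$. It does not depend on $S_{n-1}$ at all if $i=0$ or $i>m_s$. Therefore, with $n=1+\max_sm_s$, the state $S_n$ is a function of $U_1,\dots,U_n$ alone.

It follows that $K^n(S)$ is one distribution $\pi$ for every $S$, and that $\pi K=K^{n+1}(S)=\pi$. This distribution has full support and is computable from the finite list of requests.

Let $J(S)$ be the largest first coordinate of a site in $S$, with $J(\varnothing)=0$. Define $c_r$ as the law of $J$ under $\pi$. It is denoted by one **stat** followed by $J$, and it has the first two properties of a clock.

For the third, fix $s$. For $0\le i<m_s$, let $E_i$ be the event that

$$
U_{n-i}(s,0)<2^{-s-1}\quad\text{and}\quad U_{n-i+l}(s,l)<1-2^{-l-1}\ \text{ for }1\le l\le i.
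$$

The event $E_i$ implies $(s,i)\in S_n$. Its probability is at least $2^{-s-1}(1-\sum_{l\ge1}2^{-l-1})=2^{-s-2}$. Different $E_i$ involve disjoint sets of variables, so

$$
c_r([0,s))\le(1-2^{-s-2})^{m_s}\le e^{-r_s}\le2^{-r_s}.\qquad\blacksquare
$$

#### 5.2.2 From clocks to exact denotations

Assumption 1 asks for a support that is c.e. *without* the oracle $B$. We therefore treat known finite supports first, and then reduce the general case to them.

*Proof of Lemma 5.7.* Let $c$ be the clock of Lemma 5.6, and let $\kappa$ be $B'$-computable. We again suppress the input.

*Step 1: the support is $[0,n]$, with $n$ computable from the input.* By Lemma 5.4, we may first draw $k\sim\mathrm{Geo}$ and treat it as part of the input. So we may assume that $\kappa$ is a rational distribution with a $B'$-computable code.

Take guesses $\nu^s$ for it. Replace any guess that is not a distribution with support $[0,n]$ by the uniform distribution on $[0,n]$. If $s$ is a change, let $r_s$ be least with $2^{-r_s}<\min_{y\le n}\nu^s(y)$. Otherwise let $r_s=0$. This is a $B$-computable request sequence.

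Write $c^s$ for the clock distribution of $(r_0,\dots,r_s,0,0,\dots)$. Put $\lambda_0=\nu^0$. For $s\ge1$, put $\lambda_s=\lambda_{s-1}$ unless $s$ is a change, in which case put

$$
\lambda_s=\frac{\nu^s-\sum_{j<s}c^s(j)\lambda_j}{c^s([s,\infty))}.
$$

Each entry of the subtracted vector is at most $c^s([0,s))\le2^{-r_s}$. By induction, every $\lambda_s$ is therefore a probability distribution with support exactly $[0,n]$. The kernel $s\mapsto\lambda_s$ is $B$-computable and its support is decidable, so it belongs to $\mathcal C_{d-1}$.

Draw $J\sim c_r$ and then draw from $\lambda_J$. This kernel belongs to $\mathcal C_d$. If $s$ is the last change, then $c_r=c^s$ and $\lambda_j=\lambda_s$ for all $j\ge s$. The output law is

$$
\sum_{j<s}c^s(j)\lambda_j+c^s([s,\infty))\lambda_s=\nu^s=\kappa.
$$

*Step 2: a distribution with heavier tails.* Suppose now that $\kappa$ has support $\mathbb N$. We construct $\eta\in\mathcal C_d$ such that

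$$
\eta([0,n])<\kappa([0,n])\quad\text{for all }n.\tag{1}
$$

First let $g\ge1$ be any integer that is $B'$-computable from the input, with guesses $g^s$. Put $r_s=s$ if $s\le g^s$ or $s$ is a change, and $r_s=0$ otherwise. Only finitely many entries are nonzero. If $s$ is the maximum of $g$ and the last change, then $r_s=s$. Hence

$$
c_r([0,g))\le c_r([0,s))\le2^{-s}\le2^{-g}.
$$

Using $B'$, find integers $g_0<g_1<\cdots$ with $2^{-g_0}<\kappa(0)/2$ and $\kappa([g_k,\infty))<2^{-k-2}$. The preceding construction gives a kernel $k\mapsto\eta_k$ in $\mathcal C_d$ with $\eta_k([0,g_k))\le2^{-g_k}$. Let $\eta=\sum_k2^{-k-1}\eta_k$.

If $n<g_0$, then $\eta([0,n])\le2^{-g_0}<\kappa(0)$. If $g_k\le n<g_{k+1}$, then

$$
\eta((n,\infty))\ge\tfrac12\sum_{i>k}2^{-i-1}=2^{-k-2}>\kappa((n,\infty)).
$$

This proves (1).

*Step 3: the support is $\mathbb N$.* The distribution $\eta$ is $B'$-computable by Lemma 5.3. Writing $|u|$ for total mass, define recursively

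$$
u_j=\kappa|_{[0,j]}-\sum_{i<j}\eta(i)\mu_i,\qquad\mu_j=u_j/|u_j|.
$$

We claim that $u_j$ is strictly positive on $[0,j]$. This holds for $j=0$. By (1), $|u_j|=\kappa([0,j])-\eta([0,j))>\eta(j)$. The claim then passes from $j$ to $j+1$, because

$$
u_{j+1}=\Big(1-\frac{\eta(j)}{|u_j|}\Big)u_j+\kappa(j+1)\,\delta_{j+1}.
$$

Consequently $\sum_j\eta(j)\mu_j\le\kappa$. Both sides have mass one, so they are equal.

The kernel $j\mapsto\mu_j$ is $B'$-computable with support $[0,j]$, so it belongs to $\mathcal C_d$ by Step 1. Drawing $j\sim\eta$ and then drawing from $\mu_j$ is a sequential composition. Hence $\kappa\in\mathcal C_d$.

*Step 4: the support is c.e.* Computably from the input, list the support as $y_0,y_1,\dots$, with each element appearing infinitely often. If $y_i$ makes its $l$-th appearance at position $i$, put $\tilde\kappa(i)=2^{-l}\kappa(y_i)$. Then $\tilde\kappa$ is a $B'$-computable distribution with support $\mathbb N$, so it belongs to $\mathcal C_d$. Its image under $i\mapsto y_i$ is $\kappa$. ∎

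### 5.3 Eliminability of the construct "stat"

The indicator function of the halting set is denoted by a total **stat** term of depth one. As a kernel, its support is its graph, which is not c.e. By Theorem 5.2, no total term without **stat** denotes it, at any depth. The difference disappears when programs may branch on errors.

**Theorem 5.8.** *Terms that need not be total denote exactly the kernels that are $\emptyset^{(d)}$-computable for some $d$. The same holds without* **stat**, *and* **stat** *is eliminable in the sense of Felleisen [10].*

*If computable well-founded terms with countably branching* **case** *are allowed, both languages denote exactly the kernels computable from a hyperarithmetic set.*

Countably branching **case** is part of the syntax of [21]. The proof is in Appendix B.

## 6 Approximate compilation of nested programs

An *approximate compiler* takes a program $P$ and a budget $n$ and computes an almost surely halting sampler. It is *asymptotically correct* on $P$ if the output law converges to $[\![P]\!]$ as $n\to\infty$. It may inspect and rewrite the source, and we place no bound on its running time.

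### 6.1 No compiler is asymptotically correct

**Theorem 6.1.** *Let $\mathcal C$ be any of $\mathcal E$, $\mathcal R$, and $\mathcal N$.*

1. *There is a term $t$ of depth two in $\mathcal C$ such that every computable kernel $S$ satisfies*
$$
\sup_x\ \limsup_{n\to\infty}\big\|S(x,n)-[\![t]\!](x)\big\|=1.
$$
2. *For each $d\ge1$, there is a program of depth $d$ in $\mathcal C$ that returns one bit, has no implementation of height $d-1$, and is equivalent to no total program of smaller depth.*

Applying a compiler to the closed instances of $t$ gives such a kernel $S$. So no compiler is asymptotically correct on the depth-two programs of any of the three classes.

*Proof.* (1) Let $\varphi_e$ enumerate the partial computable functions with rational values. For an input $x=(e,m)$ with $m\ge1$, let $f(x)$ be the least $y<m$ such that

$$
\varphi_e(x,n,y)\text{ is defined and at most }2/m\text{ for infinitely many }n.
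$$

Put $f(x)=0$ if there is no such $y$. The displayed condition is $\Pi^0_2$, so $f$ is $\emptyset''$-computable. The kernel

$$
\kappa(x)=(1-1/m)\,\delta_{f(x)}+(1/m)\,\mathrm{Geo}
$$

has full support. By Theorem 5.2, it is denoted by a term $t$ in $\mathcal C$ of depth at most two.

Given $S$, choose $e$ such that $\varphi_e((e',m),n,y)$ is within $1/m$ of the probability that $S((e',m),n)$ assigns to $y$, for all arguments. Take $x=(e,m)$.

For each $n$, some $y<m$ has probability at most $1/m$ under $S(x,n)$. One $y$ does so for infinitely many $n$, so the search defining $f(x)$ succeeds. Hence $S(x,n)$ gives $f(x)$ probability at most $3/m$ for infinitely many $n$. For those $n$, the distance from $\kappa(x)$ is at least $1-4/m$. Let $m\to\infty$.

(2) Let $p=\sum_{e\in\emptyset^{(d)}}4^{-e-1}$. Then $p\in(0,1)$ is $\emptyset^{(d)}$-computable, so the coin with bias $p$ belongs to $\mathcal C_d$.

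Approximations to $p$ compute $\emptyset^{(d)}$. Indeed, once the terms with index below $e$ are removed, the remainder is at least $4^{-e-1}$ if $e\in\emptyset^{(d)}$, and at most a third of that otherwise. Thus $p$ is not $\emptyset^{(d-1)}$-computable, and Theorem 5.1 gives both claims. ∎

**Remark 1.** For $d=2$, part (2) also excludes estimators of $p$ that converge in probability, even ones designed for this single program. Flipping a coin with the estimated bias, clipped to $[0,1]$, would be an implementation of height one.

Unlimited computing power does not help a compiler that treats primitives as black boxes. A *black-box compiler* sees the syntax tree and the budget. It may evaluate primitives, sample from them, and request rational approximations to their real values. It draws each action from an arbitrary, possibly noncomputable, distribution that depends on its finite history, and it halts almost surely.

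**Corollary 6.2.** *Allow arbitrary primitives. For every black-box compiler and every $\varepsilon>0$, each of the three classes contains a program of depth two on which the limit superior of the error exceeds $1-\varepsilon$.*

*Proof.* The compiler is specified by countably many reals, so it is computable from some oracle $A$. On a term with $A$-computable primitives, its output law is an $A$-computable kernel of the input and the budget. The proofs of Theorems 5.2 and 6.1 remain valid when "computable" and "c.e." are read relative to $A$, and $\emptyset^{(d)}$ is replaced by $A^{(d)}$. Apply the relativized Theorem 6.1(1). ∎

### 6.2 Certificates that restore convergence

The examples above show that it is not enough to know that each chain mixes well. Some quantitative information is needed, but it need not concern mixing.

Call an inference subterm *certified* if it satisfies one of the following conditions in all environments. The functions $M$, $b$, $\rho$, and $N$ are required to be computable.

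- **(a)** It is a simple **norm** whose weight is almost surely at most $M(\gamma)$.
- **(b)** It is a **stat**, $\pi_\gamma$ is the only invariant distribution of $K_\gamma$, and $\pi_\gamma([0,b(\gamma,k)])\ge1-2^{-k}$ for all $k$.
- **(c)** It is a **stat**, $\pi_\gamma$ has full support, $K_\gamma$ is reversible, and $\|K_\gamma^n(z)-\pi_\gamma\|\le C(\gamma,z)\rho(\gamma)^n$. Here $\rho(\gamma)<1$, and the finite function $C$ is arbitrary.
- **(d)** It is a **stat** whose law after $N(\gamma,k)$ steps is within $2^{-k}$ of $\pi_\gamma$, for all $k$.

Condition (d) covers the setting of [21]. The tail bound in (b) follows, for example, from a computable bound on the stationary mean.

**Theorem 6.3.** *If each branch of a total term contains at most $h$ uncertified inference subterms, its denotation has an implementation of height $h$. In particular, a fully certified term has an exact sampler.*

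*Proof.* By Theorem 5.1, it suffices to show that the denotation is $\emptyset^{(h)}$-computable. We follow the induction of Lemma 5.3 and check that a certified construct, applied to $B$-computable kernels, yields a $B$-computable kernel. This is immediate in case (d).

In case (a), both $Z=\mathbb EW$ and $M-Z=\mathbb E\max(M-W,0)$ are $B$-lower semicomputable. So $Z$ is $B$-computable, and (F3) applies to the normalized kernel.

In case (b), consider the vectors $p\in[0,1]^{\mathbb N}$ that satisfy, for all $n$, $k$, and $y$,

$$
\sum_{z\le n}p(z)\le1,\qquad\sum_{z\le b(\gamma,k)}p(z)\ge1-2^{-k},\qquad\sum_{z\le n}p(z)K_\gamma(z,y)\le p(y).
$$

Such a $p$ is a probability vector with $pK_\gamma\le p$. The two masses agree, so $p$ is invariant. Thus $\pi_\gamma$ is the only solution.

By compactness, $\pi_\gamma(y)>q$ holds exactly when finitely many of these inequalities are inconsistent with $p(y)\le q$. For rational $q$, this is $B$-semidecidable: the largest violation of a finite system is a $B$-computable Lipschitz function on a finite-dimensional cube, and we can approximate its minimum on a grid. So $\pi_\gamma$ is $B$-lower semicomputable, and (F3) applies.

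In case (c), drop $\gamma$ and let $\Pi$ be the projection onto constants in $\ell^2(\pi)$. Let $\sigma_z$ be the spectral probability measure of the self-adjoint operator $K-\Pi$ at the unit vector $1_z/\sqrt{\pi(z)}$. For $n\ge1$,

$$
K^n(z,z)-\pi(z)=\int\xi^n\,d\sigma_z(\xi).
$$

The bound $C(z)\rho^n$ for even $n$ forces $\sigma_z$ to be supported on $|\xi|\le\rho$. Hence $|K^n(z,z)-\pi(z)|\le\rho^n$, which computes $\pi(z)$. ∎

**Remark 2.** These conditions are sharp in several ways.

- A computable distribution has a computable tail bound. So, in a total term without **norm** whose chains have unique invariant distributions, all subterms have exact samplers *if and only if* all chains satisfy (b).
- In (c), neither reversibility nor knowledge of $\rho$ can be dropped. Class $\mathcal E$ has $\rho=1/2$ throughout, and class $\mathcal R$ is reversible.
- In Theorem 6.1, light weights cannot be replaced by weights bounded in each environment. In a total term without **stat**, supports are c.e., so $\emptyset'$ can find such bounds. The argument for (a), with $B=\emptyset'$, then gives an implementation of height one at every depth.

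### 6.3 Programs over finite types

When all types are finite and all scores are hard constraints, every **norm** can be implemented by rejection. The hierarchy then concerns efficiency.

A *Boolean term* is a term without **stat** whose types are bit strings, whose deterministic primitives are Boolean circuits, whose only random primitive is a fair coin, and whose scores are $0$ or $1$. Its size $|t|$ includes its circuits.

**Theorem 6.4.** *Fix $d\ge1$.*

1. *A randomized algorithm with a $\Sigma_d^p$ oracle samples within $2^{-k}$ of $[\![t]\!](\gamma)$ in time polynomial in $|t|$ and $k$, for every total Boolean term $t$ of depth at most $d$.*
2. *Conversely, fix a randomized polynomial-time algorithm with a $\Sigma_d^p$ oracle. In time polynomial in $n$ and $k$, one can construct a total Boolean term of depth at most $d$ that is within $2^{-k}$ of its output law on every input of length $n$.*

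**Corollary 6.5.** *Fix $d\ge1$.*

1. *Suppose that every total Boolean term of depth $d+1$ is within $1/10$, in all environments, of a total Boolean term of depth at most $d$ and polynomially related size. Then the polynomial hierarchy collapses.*
2. *Output probabilities of total Boolean terms of depth $d$ can be computed to within $2^{-k}$ in time polynomial in $|t|$ and $k$ with a $\#\mathrm P$ oracle.*

Each level of nesting thus costs approximate sampling one level of the polynomial hierarchy, whereas a single counting oracle handles every fixed depth. Both proofs are in Appendix C.

## 7 Summary and Discussion

Asymptotic correctness is the standard guarantee for implementations of probabilistic programs. We have shown that it cannot be extended to nested inference in general. Each level of nesting contributes exactly one Turing jump, and hence one limit that cannot be merged with the others. This holds even when every chain reaches its stationary distribution in finitely many steps.

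For a fixed program, the iterated limit can always be diagonalized into a single convergent sequence of samplers. The difficulty is that no algorithm need produce such a sequence. A language that promises convergence must therefore restrict nesting or obtain quantitative information about its inference terms. Theorem 6.3 shows that certifying all but one inference term on each branch is enough, and that tail bounds can take the place of mixing bounds.

We have not characterized the denotations of programs with real-valued types, where convergence in total variation also constrains densities. We also leave open the cost of the exact samplers in Theorem 6.3.

## A Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* We show by structural induction that a probabilistic term of depth at most $d$, all of whose inference subterms are total, has $\emptyset^{(d)}$-lower semicomputable entries. For purely probabilistic terms, (F3) then gives computability.

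The claim is clear for primitives. It is preserved by **case**, and by the nonnegative sums and products that define **let**. For an inference term of depth $d$, put $B=\emptyset^{(d-1)}$.

For $\mathbf{norm}(v)$, take $B$-computable nonnegative rational sequences $v_n(\gamma,y)$ and $Z_n(\gamma)$ that increase to $[\![v]\!](\gamma,y)$ and $Z(\gamma)$. Since $0<Z<\infty$, the ratios $v_n/(Z_n+1/n)$ converge to the normalized entry. Apply (F2).

For **stat**, the law after $n$ steps is uniformly $B$-computable. It converges to $\pi_\gamma$ by dominated convergence over the initial state. Apply (F2) again.

The claim about supports is a second induction. Positivity of a computable real is a c.e. condition. The support of a **let** is obtained by conjunction and existential quantification, and that of a **case** by a computable case distinction. A total **norm** has the same support as its body. ∎

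*Proof of Lemma 5.4.* Fix $x$. Suppose that $\nu_0,\dots,\nu_{k-1}$ have been chosen so that the residual

$$
\sigma=\kappa(x)-\sum_{i<k}2^{-i-1}\nu_i
$$

is positive on the support of $\kappa(x)$ and zero elsewhere. Its mass is $2^{-k}$.

Search for a finitely supported rational distribution $\nu$ with $2^{-k-1}\nu(y)<\sigma(y)$ for every $y$ in the support of $\nu$. In the second case of the lemma, also require that this support be $[0,n(x)]$. These conditions are $D$-c.e.

The search succeeds. Choose a finite subset $F$ of the support with $\sigma(F)>2^{-k-1}$, taking $F=[0,n(x)]$ in the second case. Then $\sigma|_F/\sigma(F)$ satisfies the strict inequalities, and so does a nearby rational distribution with support $F$.

Let $\nu_k$ be the first solution found. The new residual again has the stated form, and the residual masses tend to zero. ∎

## B Proof of Theorem 5.8

*Upper bound for finite terms.* Suppose that the arguments of an inference construct have $B$-lower semicomputable entries. For **norm**, the error condition $Z\in\{0,\infty\}$ is decidable in $B''$. For **stat**, there is no error exactly when all states $z,z'$ of positive initial probability satisfy

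$$
\forall k\ \exists N\ \forall n,m\ge N:\quad\|K^n(z)-K^m(z')\|\le2^{-k}.
$$

This condition is $\Pi^0_3$ relative to $B$. When there is no error, the procedure of (F2) computes the result. Hence a term of depth $d$ is $\emptyset^{(3d)}$-computable, by an oracle machine that can be computed from the term.

*Lower bound without* **stat**. Suppose that $t$ denotes a function $Q(x,n)\in\{0,1\}$. Consider

$$
\mathbf{norm}\big(\mathbf{let}\ n=\mathbf{sample}(\mathrm{Geo})\ \mathbf{in}\ \mathbf{let}\ b=t\ \mathbf{in}\ \mathbf{let}\ \_=\mathbf{score}(b)\ \mathbf{in}\ \mathbf{return}(n)\big).\tag{2}
$$

This term returns the error exactly when no $n$ satisfies $Q(x,n)=1$. Branching on the error gives existential quantification. Together with negation, this denotes every arithmetical relation.

If $Q$ is the graph of a function, then (2) denotes that function. By Post's theorem, every $\emptyset^{(d)}$-computable function has an arithmetical graph. Lemma 5.4 now gives every $\emptyset^{(d)}$-computable kernel.

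*Eliminability.* All of these steps are effective. Replace each outermost **stat** subterm by the resulting **stat**-free term in the same typing context. This translation is computable, preserves denotations, maps programs to programs, and is homomorphic in the remaining constructs. These are the requirements for eliminability.

*Countable branching.* A computable term is now a well-founded syntax tree with a computable labelling. Let $D$ be the set of tuples $(u,\gamma,y,q)$ such that $q$ is rational and the subterm at address $u$ has entry greater than $q$ at $(\gamma,y)$.

The semantic clauses form an arithmetical condition on $D$. By well-founded induction, $D$ is its only solution. Hence $D$ is $\Delta^1_1$, and so it is hyperarithmetic by Kleene's theorem [3]. The denotation is $D$-computable.

Conversely, every hyperarithmetic set is built from computable sets by complements and countable unions along a computable well-founded tree [3]. Translate a complement by negation. Translate a union by the error test on (2), with $t=\mathbf{case}\ n\ \mathbf{of}\ \{i\Rightarrow t_i\}_{i\in\mathbb N}$. This gives a computable term for every hyperarithmetic relation. Functions and kernels follow as before. ∎

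## C Proofs of Theorem 6.4 and Corollary 6.5

We use uniform generation [6] in its relativized form. If a nonempty set of strings of length $\ell$ is decidable in polynomial time with oracle $O$, one can sample within $2^{-k}$ of the uniform distribution on it in time polynomial in $\ell$, $k$, and the instance size, with an $\mathrm{NP}^O$ oracle.

*Proof of Theorem 6.4.* (1) Let $N=|t|$. Every subterm $v$ denotes a measure of mass at most one whose nonzero entries are at least $2^{-|v|}$. This follows by structural induction, since **let** multiplies such bounds and **norm** only increases entries. Every normalizing constant is therefore at least $2^{-N}$.

We argue by induction on $d$. At depth zero, direct simulation is exact. Errors add under sequential composition, so it suffices to treat $\mathbf{norm}(v)$ with $v$ of depth at most $d-1$.

Replace the outermost **norm** subterms of $v$ by samplers with error $2^{-k'}$, where $k'=k+N+\lceil\log_2N\rceil+2$. A run of $v$ is now a polynomial-time function of a random string, with a $\Sigma^p_{d-1}$ oracle. For every set $A$, the probability of passing all scores and returning a value in $A$ changes by at most $\delta=N2^{-k'}<2^{-N}$.

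Thus some string passes all scores, and the normalized law changes by at most $2\delta\,2^N\le2^{-k-1}$. Use uniform generation to sample a passing string with error $2^{-k-1}$, and return the value of that run.

(2) We show by induction on $j\le d$ that each $\Sigma_j^p$ predicate is computed with error at most $2^{-k}$ by a total Boolean term of depth at most $j$, constructible in polynomial time. For $j=0$, use a circuit.

Consider a predicate $\exists y\in\{0,1\}^m\,Q(x,y)$ with $Q\in\Pi^p_{j-1}$. Put $\ell=m+k+1$. By induction and negation, there is a term $t_Q$ for $Q$ with error at most $2^{-\ell-k}$. Following [13], apply **norm** to this body:

1. Draw $y\in\{0,1\}^m$ and $u\in\{0,1\}^\ell$ uniformly.
2. Draw $b$ from $t_Q(x,y)$.
3. Score $1$ if $b=1$ or $u=0^\ell$, and score $0$ otherwise.
4. Return $b$.

Let $p$ be the probability that $b=1$ before conditioning. The normalizing constant is $Z=p+(1-p)2^{-\ell}\ge2^{-\ell}$, and the term returns $1$ with probability $p/Z$.

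If the predicate holds, then $p\ge2^{-m-1}$, and the error is at most $2^{-\ell}/p\le2^{-k}$. If it fails, then $p\le2^{-\ell-k}$, and the error is again at most $2^{-k}$.

Finally, unroll the given algorithm into a circuit with coins and polynomially many oracle gates. Replace the gates, in sequence, by such terms, with errors that sum to at most $2^{-k}$. ∎

*Proof of Corollary 6.5.* (1) By Theorem 6.4(2), every $\Sigma^p_{d+1}$ language has polynomial-size terms of depth at most $d+1$ with error at most $1/8$. The hypothesis and Theorem 6.4(1) place the language in $\mathrm{BPP}^{\Sigma^p_d}/\mathrm{poly}$. Amplifying and fixing the random bits places it in $\mathrm P^{\Sigma_d^p}/\mathrm{poly}$. The relativized Karp–Lipton theorem [16] states that $\mathrm{NP}^O\subseteq\mathrm P^O/\mathrm{poly}$ implies $\mathrm{PH}^O=(\Sigma_2^p)^O$. Taking $O$ complete for $\Sigma_d^p$ gives $\mathrm{PH}=\Sigma^p_{d+2}$.

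(2) An output probability of the sampler in Theorem 6.4(1) is the fraction of random strings that satisfy a predicate in the polynomial hierarchy. It can be found exactly by binary search with a $\mathrm{PP}^{\mathrm{PH}}$ oracle. Toda [25] proved that $\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm P^{\#\mathrm P}$. ∎
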